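\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Continuous-time q-learning under Tsallis entropy:\\ a threshold at index two for drift and intensity control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the Tsallis indices $p\ge1$ for which a class of entropy-regularized jump-diffusion control problems can be learned from polynomially many episodes, uniformly in the dimension. Actions range over a set of unit volume and enter the drift, the jump intensity and the running reward. The coefficients are bounded and Lipschitz in the state, the intensity is bounded below, the rewards are bounded, and the value function is classical. The optimal q-function lies in a known finite class $\Q$ of bounded functions that are Lipschitz in the state and $\frac12$-H\"older in time. At a fixed temperature, the threshold is $p=2$. For $1\le p\le2$, a model-free q-learning algorithm finds an $\eps$-optimal policy from $O(\eps^{-3}\log|\Q|)$ episodes started at one state. It requires no ellipticity, concavity, coverage or Bellman completeness. For every $p>2$, there are models under the same assumptions, with $\log|\Q|$ polynomial in $1/\eps$, on which every learner needs $\exp(\Omega(\eps^{-2(p-2)/(3p)}))$ episodes.

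\medskip
\noindent\textbf{Keywords}: Continuous-time q-learning, Tsallis entropy, sample complexity, jump-diffusion processes, realizability
\end{abstract}

\section{Introduction}

Continuous-time reinforcement learning (RL) models exploration by randomizing the action and rewarding the entropy of its distribution \citep{WZZ20}. In the q-learning theory of \cite{JZ23}, the optimal policy is read off from a q-function, which is identified by a martingale condition on observable quantities. \cite{GLZ24} extend the theory to jump-diffusions.

\cite{BHYZ24} replace the Shannon entropy by the Tsallis entropy of index $p\ge1$; see also \cite{ZLXZ26}. For $p>1$ the optimal policy vanishes wherever the q-function is low, so extreme actions are avoided. Their martingale conditions have the same form for every $p$, and their experiments use $p=2$ and $p=3$. They do not analyze how the index affects the amount of data needed. The martingale characterization cannot settle this question, because it refers to all initial states. A learner sees only the states and actions generated by its own policy. When the noise is degenerate, these may be disjoint from those of the optimal policy.

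The closest quantitative results rely on nondegenerate noise or on special structure. \cite{TZ24} bound the error of Shannon q-learning for nondegenerate diffusions, under hypotheses on the associated stochastic approximation. \cite{HJZ24} treat a class of linear-quadratic problems. \cite{Mou26} proves oracle inequalities for off-policy learning with general function classes under uniform ellipticity. Further guarantees for diffusions are given by \cite{MWZZ26} and \cite{BHX26}. In discrete time, knowing a small class that contains the optimal Q-function does not suffice for efficient learning \citep{WAS21}, while stability and curvature can give fast rates \citep{DW24}. \cite{LTMM26} compare Tsallis and Shannon regularization for discrete-time policy gradient methods.

The present paper shows that the index decides whether the regularized problem can be learned efficiently by any method. We consider jump-diffusions with bounded Lipschitz coefficients and bounded rewards, controlled through the drift and through a jump intensity that is bounded below. The volatility is uncontrolled and may vanish. We assume that the value function is classical, and that its q-function belongs to a known class $\Q$ of bounded functions, Lipschitz in the state and $\frac12$-H\"older in time. The temperature is fixed. For $1\le p\le2$, we give an algorithm that uses $O(\eps^{-3}\log|\Q|)$ episodes, with a constant independent of the state and action dimensions. For $p>2$, the worst-case number of episodes is exponential in a power of $1/\eps$, even if the dynamics are known. The sparse entropy $p=2$ of \cite{LCO18} is thus the last member of the family with polynomial sample complexity in this class of models.

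It is known that the Tsallis regularizer loses strong convexity above $p=2$; see, for example, \citet[Appendix K]{RBQR26}. Our contribution is the consequence of this fact for learning. For $p\le2$, the loss rate of a policy has a small slope in the state wherever its q-function is accurate. Hence later mistakes distort the evaluation of an earlier action by an amount that is controlled along the learner's own trajectories. This takes the place of a coverage assumption. For $p>2$, actions of total probability $\delta$ can steer the state on the scale $\delta$ at an entropy cost of order $\delta^p\ll\delta^2$. This leaves room to hide a smooth reward in one of exponentially many places.

Several tools are borrowed. Exponential weights in time appear in the analysis of policy improvement by \cite{KSS20} and \cite{TZ24}. Deviating once per episode is a standard device \citep{KL02}. The weight update is the Prod rule of \cite{CMS07}. Hiding a reward among many indistinguishable locations is a classical way to prove lower bounds \citep{NY83}; the work here is to do so while keeping the q-function uniformly Lipschitz.

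Section \ref{sec:form} formulates the problem and states the main result. Section \ref{sec:test} studies martingale tests along the learner's trajectories. Section \ref{sec:alg} gives the algorithm and its guarantee. Section \ref{sec:hard} constructs the hard examples, and Section \ref{sec:con} concludes.

\medskip
\noindent{\bf Notations.}\quad We write $|\cdot|$ for the Euclidean or Frobenius norm. The action set $U\subset\R^d$ is Borel with Lebesgue measure one, and ${\cal P}(U)$ is the set of probability densities on $U$. For functions on $U$, let $\langle\phi,\pi\rangle=\int_U\phi\pi\,du$, let $\|\phi\|$ be the $L^2(U)$ norm, and put $\phi^\circ=\phi-\int_U\phi\,du$ and $[\phi]=\|\phi^\circ\|$. For functions of $(t,x,u)$, these operations act on $u$. The parabolic distance between $(t,x)$ and $(t',x')$ is $|x-x'|+|t-t'|^{1/2}$.

\section{Problem Formulation}\label{sec:form}

\subsection{Exploratory formulation}

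Fix $K\ge1$, a temperature $\gamma\in(0,1]$, an index $p\ge1$ and the horizon $1$. Let $W$ be a Brownian motion. Let ${\cal N}$ be an independent Poisson measure on $[0,1]\times\R^n\times[0,K]$ with intensity $dt\,\nu(dz)\,dr$. Under a predictable $U$-valued action process, the state starts at $x_0\in\R^n$ and follows
\begin{align}\label{eq:X}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t)dW_t+\int\varphi(t,X_{t-},z){\bf 1}_{\{r\le\lambda(t,X_{t-},u_t,z)\}}{\cal N}(dt,dz,dr).
\end{align}
Under a policy $\pi=(\pi_t)$ with values in ${\cal P}(U)$, the \emph{relaxed} state solves \eqref{eq:X} with $b$ and $\lambda$ replaced by their averages against $\pi_t$. The objective is
\begin{align*}
J(\pi)=\Ex\Big[\int_0^1\big(\langle f(t,X_t,\cdot),\pi_t\rangle+\gamma S(\pi_t)\big)dt+g(X_1)\Big],\qquad S(\pi)=\int_U\frac{\pi-\pi^p}{p-1}\,du,
\end{align*}
with $S(\pi)=-\int_U\pi\ln\pi\,du$ for $p=1$. By Jensen's inequality, $S\le0$, with equality for the uniform density.

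For a bounded function $\phi$ on $U$, set $\M(\phi)=\max_{\pi\in{\cal P}(U)}\{\langle\phi,\pi\rangle+\gamma S(\pi)\}$. The unique maximizer is \citep[Section 2.3]{BHYZ24}
\begin{align}\label{eq:Pi}
\Pi\phi=E_p\Big(\frac{\phi+\psi}{\gamma}\Big),\qquad E_p(s)=\Big(1+\frac{p-1}{p}s\Big)_+^{\frac1{p-1}},\qquad E_1(s)=e^s,
\end{align}
where the multiplier $\psi\in\R$ makes the integral equal to one. By monotonicity, $\M$ and $\psi$ are $1$-Lipschitz functions of $\phi$ in the supremum norm. Both vanish at $\phi=0$.

For a function $V(t,x)$, write $\Delta_zV(t,x)=V(t,x+\varphi(t,x,z))-V(t,x)$. Its q-function is
\begin{align*}
q_V=V_t+b\cdot V_x+\tfrac12{\rm tr}(\sigma\sigma^\top V_{xx})+\int\Delta_zV\,\lambda\,\nu(dz)+f.
\end{align*}
The exploratory HJB equation reads $\M(q_V)=0$, $V(1,\cdot)=g$. Let $\Q_K$ be the convex set of Borel functions $q(t,x,u)$ that are bounded by $K$ and, for each $u$, are $K$-Lipschitz in the parabolic distance. We impose the following assumptions:
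\begin{itemize}
\item[{\bf(A$_1$)}] All coefficients are Borel. We have $\nu(\R^n)\le K$, $|b|,|\sigma|,|\varphi|,|f|,|g|\le K$ and $K^{-1}\le\lambda\le K$. The functions $b,\sigma,\varphi,\lambda$ are $K$-Lipschitz in $x$.
\item[{\bf(A$_2$)}] The exploratory HJB equation has a bounded solution $V\in C^{1,2}([0,1)\times\R^n)\cap C([0,1]\times\R^n)$. There is $q^*\in\Q_K$ such that $q_V-q^*$ does not depend on $u$.
\end{itemize}
Then $q_V=q^*-\M(q^*)$. By It\^o's formula, under any action process,
\begin{align}\label{eq:mart}
V(s,X_s)+\int_0^s(f-q_V)(t,X_t,u_t)dt\quad\text{is a bounded martingale.}
\end{align}
The same computation for the relaxed state gives
\begin{align}\label{eq:gap}
V(0,x_0)-J(\pi)=\Ex\int_0^1\Big(\M(q^*)(t,X_t)-\langle q^*(t,X_t,\cdot),\pi_t\rangle-\gamma S(\pi_t)\Big)dt\ge0.
\end{align}

\begin{remark}
The cases $\sigma=0$ and $\nu=0$ are allowed, and $q^*$ need not be concave or continuous in $u$. The second part of {\bf(A$_2$)} holds, with a larger $K$, whenever $V$, $V_x$ and the coefficients are bounded and Lipschitz in the parabolic distance. It is a quantitative form of the classical regularity usually assumed in q-learning. It is a real restriction, because degenerate problems can have nonsmooth value functions.
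\end{remark}

\subsection{The learning task and the main result}

A learner knows $p,\gamma,K$ and a finite class $\Q\subset\Q_K$. In each of $N$ episodes it runs \eqref{eq:X} from $x_0$, with fresh noise and an action process of its choice, and observes the states and rewards. It then returns a policy $\pi$. We call $\pi$ $\eps$-optimal if $J(\pi)\ge V(0,x_0)-\eps$.

\begin{definition}
Let $N_p(\eps,M)$ be the least $N$ with the following property. For all $n,d,U$ and all $\Q\subset\Q_K$ with $|\Q|\le M$, some learner using $N$ episodes returns an $\eps$-optimal policy with probability at least $1/2$, in every model satisfying {\bf(A$_1$)} and {\bf(A$_2$)} with $q^*\in\Q$.
\end{definition}

For $1\le p\le2$, put
\begin{align}\label{eq:L}
L=\gamma^{-1}E_p(2K/\gamma)^{2-p}\ge1.
\end{align}
Thus $L=1/\gamma$ for $p=2$, $L$ has order $\gamma^{-1/(p-1)}$ for $1<p<2$, and $L=\gamma^{-1}e^{2K/\gamma}$ for $p=1$.

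\begin{theorem}\label{thm:main}
Let $0<\eps\le\gamma\le1$.
\begin{itemize}
\item[{\rm(i)}] If $1\le p\le2$ and $M\ge2$, then $N_p(\eps,M)\le e^{CL}\eps^{-3}\ln M$, where $C$ depends only on $K$.
\item[{\rm(ii)}] If $p>2$ and $K\ge K_p$, where $K_p$ depends only on $p$, then
\begin{align*}
N_p(\eps,2^n)\ge\tfrac12e^{n/8}-4\qquad\text{for }n=\Big\lfloor\gamma^{-2/3}(\gamma/\eps)^{\frac{2(p-2)}{3p}}\Big\rfloor.
\end{align*}
\end{itemize}
Hence, for fixed $\gamma$ and fixed sufficiently large $K$, $N_p(\eps,M)$ is bounded by a polynomial in $1/\eps$ and $\ln M$ if and only if $p\le2$.
\end{theorem}

Part (i) is proved in Section \ref{sec:alg} and part (ii) in Section \ref{sec:hard}.

\section{Martingale Tests along the Learner's Trajectories}\label{sec:test}

In Sections \ref{sec:test} and \ref{sec:alg}, we assume $1\le p\le2$, {\bf(A$_1$)} and {\bf(A$_2$)}. The letter $C$ denotes constants depending only on $K$, and $\Gamma$ denotes constants of the form $e^{CL}$. Both may change from line to line. Every state process below satisfies $\Ex|X_s-X_t|^2\le C|s-t|$, also conditionally on the past.

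\subsection{The policy map and the sampled dynamics}

Fix a candidate $\hat q\in\Q_K$. Define its policy, error and loss rate by
\begin{align*}
\hat\pi=\Pi\hat q,\qquad\xi=q^*-\hat q,\qquad\rho=[\xi],\qquad c=\M(q^*)-\M(\hat q)-\langle\xi,\hat\pi\rangle.
\end{align*}
The function $c(t,x)$ is the integrand of \eqref{eq:gap} for the policy $\hat\pi$. The restriction $p\le2$ enters only through the next lemma.

\begin{lemma}\label{lem:map}
If $|\phi|,|\phi'|\le K$, then $\|\Pi\phi-\Pi\phi'\|\le L[\phi-\phi']$. Moreover, for points at parabolic distance $a$,
\begin{align}\label{eq:c}
0\le c\le\min\{4K,\tfrac12L\rho^2\},\qquad|c(t',x')-c(t,x)|\le4KLa\,(\rho(t,x)+Ka).
\end{align}
\end{lemma}

\begin{proof}
Where $E_p>0$ we have $E_p'=E_p^{2-p}/p$. Hence $s\mapsto E_p(s/\gamma)$ is nondecreasing and $L$-Lipschitz on $(-\infty,2K]$. The multipliers satisfy $|\psi|,|\psi'|\le K$, so
\begin{align*}
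(\Pi\phi-\Pi\phi')^2\le L(\Pi\phi-\Pi\phi')(\phi+\psi-\phi'-\psi').
\end{align*}
Integrate over $U$. Constants drop out because $\Pi\phi-\Pi\phi'$ has integral zero, and Cauchy--Schwarz gives the first claim.

Since $\Pi\phi$ is a subgradient of the convex function $\M$ at $\phi$,
\begin{align*}
c=\int_0^1\big\langle\xi^\circ,\Pi(\hat q+s\xi)-\Pi\hat q\big\rangle\,ds\ge0,
\end{align*}
and $\xi^\circ$ may be replaced by $\xi$. This gives the bounds on $c$. Now move from $(t,x)$ to $(t',x')$. Changing the first factor contributes at most $2Ka\cdot L\rho(t',x')$, and $\rho(t',x')\le\rho(t,x)+2Ka$. Changing the second contributes at most $\rho(t,x)\cdot2KLa$, because $\hat q+s\xi\in\Q_K$.
\end{proof}

The averaged coefficients $\tilde b=\langle b,\hat\pi\rangle$ and $\tilde\lambda=\langle\lambda,\hat\pi\rangle$ are therefore $CL$-Lipschitz in $x$. As ${\cal N}$ has finitely many atoms, the relaxed equation under $\hat\pi$ has a unique strong solution, which we denote by $X$.

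On a grid $(t_i)$ of mesh at most $h\le1$, the \emph{sampled} state $X^h$ solves \eqref{eq:X} with the action drawn from $\hat\pi(t_i,X^h_{t_i},\cdot)$ and held until $t_{i+1}$. \cite{JOZ25} and \cite{BHYZ24} prove weak convergence of order $h$ for smooth data. We need a cruder bound for Lipschitz data.

\begin{lemma}\label{lem:sample}
Let $X^h$ and $X$ start from the same state at time $t_0$. If $F:\R^n\to[-1,1]$ is $1$-Lipschitz, then $|\Ex F(X^h_{t_i})-\Ex F(X_{t_i})|\le\Gamma\sqrt h$ for all $i$.
\end{lemma}

\begin{proof}
Give both processes the same times and marks $(s,z)$ of the atoms of ${\cal N}$, and condition on them. Their number $k$ is Poisson with mean at most $K^2$. We discard the event that some cell contains two atoms, which has probability at most $Ch$. Put $Y=X^h-X$. We couple the processes cell by cell, taking expectations given the past at $t_i$.

In a cell without an atom, use the same Brownian motion. Then $\Ex|Y_s-Y_{t_i}|^2\le C(h^2+h|Y_{t_i}|^2)$. The difference of the drifts is bounded by $2K$. By Lemma \ref{lem:map}, its expectation has norm at most $CL(|Y_{t_i}|+\sqrt h)$. It\^o's formula gives
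\begin{align*}
\frac{d}{ds}\Ex|Y_s|^2\le CL|Y_{t_i}|(|Y_{t_i}|+\sqrt h)+C\Ex|Y_s-Y_{t_i}|+C\Ex|Y_s|^2\le CL(|Y_{t_i}|^2+h).
\end{align*}

In a cell with an atom $(s,z)$, the two processes accept it with probabilities within $CL\sqrt h$ of $\tilde\lambda(s,X^h_{t_i},z)/K$ and $\tilde\lambda(s,X_{t_i},z)/K$, respectively. Couple the two decisions maximally, and complete each path according to its conditional law. The decisions differ with probability at most $CL(|Y_{t_i}|+\sqrt h)$. The continuous displacements in the cell have second moments at most $Ch$. Hence $\Ex[|Y_{t_{i+1}}|^2;\text{ the decisions agree}]\le C(|Y_{t_i}|^2+h)$.

Iterating, $\Ex[|Y_{t_i}|^2;\text{ no disagreement before }t_i]\le C^k\Gamma h$, and a disagreement occurs with probability at most $C^k\Gamma\sqrt h$. Averaging over $k$ completes the proof.
\end{proof}

\subsection{The effect of a probe on the future loss}

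Fix $\ell\in(0,1/2]$. For $t\in[0,1-\ell]$ and $v\in U$, the \emph{probe} $(t,v)$ holds the action $v$ on $[t,t+\ell)$. The probed coefficients $b',\lambda'$ equal $b,\lambda$ evaluated at $v$ during the probe, and equal $\tilde b,\tilde\lambda$ at other times. Define
\begin{align*}
D(s,x)=\Ex_{s,x}\int_s^1c(r,X_r)\,dr,
\end{align*}
and let $D^{t,v}(s,x)$ be the same expectation under the probed coefficients. Both lie in $[0,4K]$.

\begin{lemma}\label{lem:crude}
The functions $D$ and $D^{t,v}$ are continuous and $\Gamma$-Lipschitz in $x$, and $|D^{t,v}-D|\le\Gamma\ell$.
\end{lemma}

\begin{proof}
Start $X$ at $(s_0,x)$, and let $\mu(ds,dz)$ count the atoms that it accepts. Let $X'$ start at $(s_0,x')$ and solve
\begin{align}\label{eq:Xp}
dX'_s=b'(s,X'_s)ds+\sigma(s,X'_s)dW_s+\int\varphi(s,X'_{s-},z)\,\mu(ds,dz).
\end{align}
By It\^o's formula, $y(s)=\Ex|X'_s-X_s|^2$ satisfies $\dot y\le2C_0Ly+4K\sqrt y\,{\bf 1}_{[t,t+\ell)}$ for some $C_0=C_0(K)$. Thus
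\begin{align}
\big(\Ex|X'_s-X_s|^2\big)^{1/2}&\le(|x-x'|+2K\ell)\,e^{C_0L(s-s_0)}.\label{eq:flow}
\end{align}
We also have
\begin{align}
|\lambda'(s,X'_s,z)-\tilde\lambda(s,X_s,z)|&\le CL|X'_s-X_s|+K{\bf 1}_{[t,t+\ell)}(s).\label{eq:lam}
\end{align}
The probed process started at $(s_0,x')$ equals $X'$ unless the $r$-coordinate of some atom lies between these two intensities. That event has probability at most $\Gamma(|x-x'|+\ell)$. Since $c$ is bounded and $CL$-Lipschitz, $|D^{t,v}(s_0,x')-D(s_0,x)|\le\Gamma(|x-x'|+\ell)$.

If both processes use the same coefficients, the terms in $\ell$ are absent. This gives the two Lipschitz bounds. Continuity in time follows from the Markov property.
\end{proof}

The next estimate replaces the constant $\Gamma$ by a fraction of the current error. For $\beta>0$, put $w_t=e^{-\beta(1-t)}$ and
\begin{align*}
\|F\|_\beta^2=\Ex_{0,x_0}\int_0^1w_tF(t,X_t)^2dt.
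\end{align*}
This seminorm involves only the states visited by $\hat\pi$.

\begin{proposition}\label{prop:probe}
There is $C_1=C_1(K)$ such that the following holds with $\beta=C_1L$. There exists a function $R\ge0$ with $\|R\|_\beta\le\frac14\|\rho\|_\beta$ such that, for all $t\le1-\ell$, $x\in\R^n$ and $v\in U$,
\begin{align}\label{eq:R}
|D^{t,v}(t,x)-D(t,x)|\le\ell R(t,x)+\Gamma\ell^2.
\end{align}
\end{proposition}

\begin{proof}
Put $j=(\int|\Delta_zD|^2\nu(dz))^{1/2}$.

\emph{Step 1: the jumps of $D$.} Start $X$ at $(0,x_0)$ and set $Y_s=D(s,X_s)$. Then $M_s=Y_s+\int_0^sc(r,X_r)dr$ is a bounded martingale, and $Y_1=0$. It\^o's formula for $w_sY_s^2$ gives
\begin{align*}
\Ex\int_0^1w_s\,d[M,M]_s\le\Ex\int_0^1w_s\big(2Y_sc(s,X_s)-\beta Y_s^2\big)ds\le\beta^{-1}\|c\|_\beta^2.
\end{align*}
At an atom $(s,z)$ of $\mu$, the martingale $M$ jumps by $\Delta_zD(s,X_{s-})$. Since $\tilde\lambda\ge1/K$, the left side is at least $K^{-1}\|j\|_\beta^2$. By \eqref{eq:c}, $c^2\le2KL\rho^2$. Hence
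\begin{align}\label{eq:j}
\|j\|_\beta^2\le\frac{2K^2L}{\beta}\|\rho\|_\beta^2.
\end{align}

\emph{Step 2: a comparison identity.} Start both $X$ and the process $X'$ of \eqref{eq:Xp} at $(t,x)$. The intensities are bounded above and below. So there is an equivalent measure $\Px'$ under which $W$ is still a Brownian motion and $\mu$ has compensator $\lambda'(s,X'_{s-},z)\nu(dz)ds$.

Under $\Px'$, the process $X'$ follows the probed dynamics. Thus $D^{t,v}(s,X'_s)+\int_t^sc(r,X'_r)dr$ is a bounded $\Px'$-martingale, with jumps $\Delta_zD^{t,v}(s,X'_{s-})$. By Girsanov's theorem \citep[Section III.3]{JS03}, its drift under $\Px$ is $\int\Delta_zD^{t,v}\,(\tilde\lambda-\lambda')\,d\nu$. Taking expectations under $\Px$,
\begin{align*}
D^{t,v}(t,x)-D(t,x)=\Ex\int_t^1\Big[&c(s,X'_s)-c(s,X_s)\\
&+\int\Delta_zD^{t,v}(s,X'_s)\big(\lambda'(s,X'_s,z)-\tilde\lambda(s,X_s,z)\big)\nu(dz)\Big]ds.
\end{align*}
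Lemma \ref{lem:crude} gives
\begin{align*}
\int|\Delta_zD^{t,v}(s,X'_s)|\,\nu(dz)\le\sqrt K\,j(s,X_s)+\Gamma(|X'_s-X_s|+\ell).
\end{align*}
Apply \eqref{eq:c} and \eqref{eq:lam}, and then Cauchy--Schwarz and \eqref{eq:flow}. We obtain \eqref{eq:R} with
\begin{align*}
R(t,x)=CL\int_t^1e^{C_0L(s-t)}\big(\Ex_{t,x}(\rho+j)^2(s,X_s)\big)^{1/2}ds+\frac C\ell\int_t^{t+\ell}\big(\Ex_{t,x}j^2(s,X_s)\big)^{1/2}ds.
\end{align*}
We set $R=0$ for $t>1-\ell$.

\emph{Step 3: the weighted norm.} For a function $F$, write $F_t=(w_t\Ex_{0,x_0}F(t,X_t)^2)^{1/2}$. Minkowski's inequality and the Markov property give, for $t\le1-\ell$,
\begin{align*}
R_t\le CL\int_t^1e^{-(\beta/2-C_0L)(s-t)}(\rho_s+j_s)\,ds+\frac C\ell\int_t^{t+\ell}j_s\,ds.
\end{align*}
For $\beta>2C_0L$, Young's convolution inequality yields
\begin{align*}
\|R\|_\beta\le\frac{CL}{\beta/2-C_0L}\big(\|\rho\|_\beta+\|j\|_\beta\big)+C\|j\|_\beta.
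\end{align*}
By \eqref{eq:j}, this is at most $\frac14\|\rho\|_\beta$ when $\beta=C_1L$ and $C_1$ is large enough.
\end{proof}

\subsection{The martingale test}

From now on, $\beta=C_1L$ and $h=\ell^4$. A \emph{probed episode} for $\hat q$ is run as follows. Draw $\tau$ uniformly from $[0,1-\ell]$ and, independently, $v$ uniformly from $U$. Take a grid of mesh at most $h$ containing $\tau$ and $\tau+\ell$. Hold $v$ on $[\tau,\tau+\ell)$, and sample from $\hat\pi$ in every other cell. The probe is the only action that can lie outside the support of $\hat\pi$.

With $X^h$ the observed state, define the statistic
\begin{align}\label{eq:G}
G=g(X^h_1)+\int_\tau^1f(s,X^h_s,u_s)ds-\sum_{\tau\le t_i<1}\big(\hat q-\M(\hat q)\big)(t_i,X^h_{t_i},u_{t_i})(t_{i+1}-t_i),
\end{align}
and, for $q\in\Q_K$, the test function
\begin{align}\label{eq:chi}
\chi_q=w_\tau\,(q-\hat q)^\circ(\tau,X^h_\tau,v).
\end{align}
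Both are computed from observations, and $|G|,|\chi_q|\le4K$.

\begin{theorem}\label{thm:test}
Let $q\in\Q_K$ and $\eta=\sup_{t,x}[q-q^*]$. Then
\begin{align}
\Ex[\chi_qG]&\ge\ell\Big(\tfrac12\|\rho\|_\beta^2-\Gamma(\ell+\eta^2)\Big),\label{eq:mean}\\
\Ex[(\chi_qG)^2]&\le64K^2\big(\|\rho\|_\beta^2+\eta^2\big)+\Gamma\ell^2.\label{eq:var}
\end{align}
\end{theorem}

\begin{proof}
Put $\bar\xi=\xi-\langle\xi,\hat\pi\rangle$. Then $q_V-(\hat q-\M(\hat q))=\bar\xi-c$, and $\bar\xi$ and $c$ are $CL$-Lipschitz in the parabolic distance.

Condition on $\tau=t$, $X^h_t=x$ and $v$. Replacing the sum in \eqref{eq:G} by an integral changes the mean by at most $C\sqrt h$. By \eqref{eq:mart}, the mean then equals $V(t,x)+\Ex\int_t^1(\bar\xi-c)\,ds$. We estimate this integral in three parts.
\begin{itemize}
\item During the probe, $\bar\xi$ contributes $\ell\bar\xi(t,x,v)$, up to an error $\Gamma\ell^{3/2}$.
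\item After the probe, $\bar\xi$ has conditional mean zero at each grid point, so it contributes at most $\Gamma\sqrt h$ in absolute value.
\item By Lemma \ref{lem:sample}, applied from time $t+\ell$, the integral of $c$ has mean $D^{t,v}(t,x)$, up to $\Gamma\sqrt h$.
\end{itemize}
Hence, for a function $B$ that does not depend on $v$,
\begin{align*}
\Big|\Ex[G\mid t,x,v]-B(t,x)-\ell\xi(t,x,v)+D^{t,v}(t,x)\Big|\le\Gamma\ell^{3/2}.
\end{align*}

The action $v$ is uniform and independent of $(\tau,X^h_\tau)$, so $B$ does not contribute to $\Ex[\chi_qG]$. Also $[q-\hat q]\le\rho+\eta$. Therefore $\Ex[\chi_qG\mid\tau=t]\ge w_t\,\Ex F(t,X^h_t)$, where
\begin{align*}
F(t,x)=\int_U(q-\hat q)^\circ(t,x,v)\big(\ell\xi(t,x,v)-D^{t,v}(t,x)\big)dv-\Gamma\ell^{3/2}\big(\rho(t,x)+\eta\big).
\end{align*}
By Lemma \ref{lem:crude}, $F$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz in $x$. Lemma \ref{lem:sample} lets us replace $X^h_t$ by $X_t$, at a cost $\Gamma\sqrt h=\Gamma\ell^2$. In the integral we may replace $D^{t,v}$ by $D^{t,v}-D$. Proposition \ref{prop:probe} then gives
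\begin{align*}
F\ge\ell\Big(\rho^2-\eta\rho-(\rho+\eta)(R+\Gamma\sqrt\ell)\Big).
\end{align*}
The interval $[1-\ell,1]$ contributes at most $C\ell$ to $\|\rho\|_\beta^2$. Integrating over $t\in[0,1-\ell]$, we obtain
\begin{align*}
\frac{1-\ell}{\ell}\,\Ex[\chi_qG]&\ge\|\rho\|_\beta^2-\eta\|\rho\|_\beta-(\|\rho\|_\beta+\eta)\Big(\tfrac14\|\rho\|_\beta+\Gamma\sqrt\ell\Big)-\Gamma\ell\\
&\ge\tfrac12\|\rho\|_\beta^2-\Gamma(\ell+\eta^2).
\end{align*}
Since $1\le(1-\ell)^{-1}\le2$, this proves \eqref{eq:mean}. Finally,
\begin{align*}
\Ex[(\chi_qG)^2\mid\tau=t]\le32K^2w_t\,\Ex\big[\rho(t,X^h_t)^2+\eta^2\big],
\end{align*}
and Lemma \ref{lem:sample} gives \eqref{eq:var}.
\end{proof}

In particular, a martingale condition from one initial state certifies optimality.

\begin{corollary}
Let $\hat J$ be bounded and Borel with $\hat J(1,\cdot)=g$. Suppose that, for a sequence $\ell\to0$, the process $\hat J(s,X^h_s)+\int_0^s(f-\hat q+\M(\hat q))(t,X^h_t,u_t)dt$ is a martingale in the probed episode, conditionally on $(\tau,v)$. Then $J(\Pi\hat q)=V(0,x_0)$.
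\end{corollary}

\begin{proof}
The conditional mean of $G$ given $(\tau,X^h_\tau,v)$ is $\hat J(\tau,X^h_\tau)$ up to $C\ell^2$. Hence $\Ex[\chi_{q^*}G]\le C\ell^2$, and \eqref{eq:mean} gives $\|\rho\|_\beta^2\le\Gamma\ell\to0$. Now use \eqref{eq:gap} and \eqref{eq:c}.
\end{proof}

\section{A q-Learning Algorithm for $1\le p\le2$}\label{sec:alg}

Algorithm \ref{alg} keeps weights on the candidates and acts according to their average. It needs no approximation of the value function. Since $\sum_q\omega_k(q)\chi_q=0$, the weights keep total mass one. They remain positive if $\alpha\le1/(32K^2)$, because then $|\alpha\chi_qG|\le1/2$.

\begin{algorithm}[h]
\caption{\textbf{q-Learning with One Probe per Episode}}\label{alg}
{\bf Input:} class $\Q$, number of episodes $N$, probe length $\ell$, learning rate $\alpha$.\\
{\bf Learning Procedure:}
\begin{algorithmic}[1]
\State Set $\omega_1(q)=1/|\Q|$ for $q\in\Q$.
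\For{$k=1,\dots,N$}
\State Set $\hat q_k=\sum_{q\in\Q}\omega_k(q)\,q$ and run a probed episode for $\hat q_k$.
\State Compute $G$ and $\chi_q$ from \eqref{eq:G} and \eqref{eq:chi}.
\State Set $\omega_{k+1}(q)=\omega_k(q)(1+\alpha\chi_qG)$ for $q\in\Q$.
\EndFor
\State Return $\pi=\Pi\hat q_I$, where $I$ is uniform on $\{1,\dots,N\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le p\le2$, and let {\bf(A$_1$)} and {\bf(A$_2$)} hold. Let $\Q\subset\Q_K$ satisfy $0<\ln|\Q|\le N$, and put $a=N^{-1}\ln|\Q|$.
\begin{itemize}
\item[{\rm(i)}] Suppose that $\sup_{t,x}[q-q^*]\le\eta$ for some $q\in\Q$. With $\ell=a^{1/3}/2$ and $\alpha=\ell/(256K^2)$,
\begin{align*}
\Ex\big[V(0,x_0)-J(\pi)\big]\le e^{CL}\big(a^{1/3}+\eta^2\big).
\end{align*}
\item[{\rm(ii)}] Suppose only that $\sup_{t,x}[q-q^*]\le\eta$ for some $q$ in the convex hull of $\Q$. With $\ell=a^{1/4}/2$ and $\alpha=\ell^2/(256K^2)$, the same bound holds with $a^{1/4}$ in place of $a^{1/3}$.
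\end{itemize}
\end{theorem}

\begin{proof}
Let ${\cal E}_k$ be the value of $\|\rho\|_\beta^2$ for $\hat q=\hat q_k$, and let $\bar{\cal E}=N^{-1}\sum_k\Ex\,{\cal E}_k$. By \eqref{eq:gap} and \eqref{eq:c},
\begin{align}\label{eq:out}
\Ex\big[V(0,x_0)-J(\pi)\big]\le Le^\beta\bar{\cal E}.
\end{align}
Write $Z_k(q)$ for the value of $\chi_qG$ in episode $k$. We have $\omega_{N+1}(q)\le1$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So for every $q\in\Q$,
\begin{align}\label{eq:prod}
\sum_{k=1}^N\big(\alpha Z_k(q)-\alpha^2Z_k(q)^2\big)\le\ln|\Q|.
\end{align}

(i) By Theorem \ref{thm:test} and the choice of $\alpha$, the $k$th term has conditional mean at least $\alpha\ell(\frac14{\cal E}_k-\Gamma(\ell+\eta^2))$ given the earlier episodes. Hence $\bar{\cal E}\le Ca\ell^{-2}+\Gamma(\ell+\eta^2)$.

(ii) The map $q\mapsto Z_k(q)$ is affine, and $|Z_k|\le16K^2$. Average \eqref{eq:prod} with the weights that represent $q$, and apply \eqref{eq:mean}. This gives
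\begin{align*}
\alpha\ell\big(\tfrac12\bar{\cal E}-\Gamma(\ell+\eta^2)\big)\le a+C\alpha^2,
\end{align*}
so $\bar{\cal E}\le Ca\ell^{-3}+\Gamma(\ell+\eta^2)$.

In both cases the claim follows from \eqref{eq:out} and the choice of $\ell$.
\end{proof}

Theorem \ref{thm:main}(i) follows from part (i) with $\eta=0$ and Markov's inequality. When $|\Q|=1$, the learner simply returns $\Pi q^*$.

\begin{remark}
Suppose that $q^*$ belongs to a family $\{q^\zeta\}\subset\Q_K$, where $\zeta$ ranges over the unit ball of $\R^k$ and $\zeta\mapsto q^\zeta$ is $1$-Lipschitz in the supremum norm. Applying part (i) to a net shows that $e^{CL}k\eps^{-3}\ln(2/\eps)$ episodes suffice. Part (ii) covers linear parameterizations over a simplex, with one stored weight per feature. These bounds count episodes. They do not address the cost of computing the multiplier in \eqref{eq:Pi} or of sampling from the policy.
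\end{remark}

\section{Hard Examples}\label{sec:hard}

The following result contains Theorem \ref{thm:main}(ii). We state it for all $p$, because it also shows that the dependence on the temperature in Theorem \ref{thm:main}(i) cannot be polynomial.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a constant $K_p$ with the following property. Let $0<\eps\le\gamma\le1$, put
\begin{align*}
\Lambda=\gamma^{-1}(\gamma/\eps)^{(1-2/p)_+},
\end{align*}
and let $n$ be an integer with $1\le n\le\Lambda^{2/3}$. There are $2^n$ models on $\R^n$ with $U=[0,1]$ that satisfy {\bf(A$_1$)} and {\bf(A$_2$)} with $K=K_p$ and differ only in $g$. Any learner that returns an $\eps$-optimal policy with probability at least $1/2$ in each of them uses
\begin{align*}
N\ge\tfrac12e^{n/8}-4
\end{align*}
episodes. If $n\le\Lambda^{1/2}$, the value functions also satisfy $|V|,|V_x|,|V_{xx}|\le K_p$.
\end{theorem}

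In this section, $C$ depends only on $p$.

\subsection{Construction and regularity}

Let $\delta=(\eps/\gamma)^{1/p}$ if $p>2$, and $\delta=1$ otherwise. Then $\Lambda=\gamma^{-1}\delta^{2-p}$ and $\gamma\delta^p\ge\eps$.

Split $[\frac12,1]$ into $2n$ intervals $U_{i,\pm}$, $1\le i\le n$, each of length $1/(4n)$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We take $x_0=0$, no jumps, and
\begin{align*}
dX_t=b(u_t)dt+\sigma\,dW_t,\qquad b=\begin{cases}0&\text{on }[0,\frac12),\\ \pm e_i&\text{on }U_{i,\pm},\end{cases}\qquad\sigma=\frac{\delta}{16n},
\end{align*}
where $W$ is $n$-dimensional. Let $\pi^0$ be the density equal to $2-\delta$ on $[0,\frac12)$ and to $\delta$ on $[\frac12,1]$. The running reward is $f(u)=\gamma E_p^{-1}(\pi^0(u))$. Thus $\Pi f=\pi^0$, with multiplier zero, and $|f|\le2^p$.

Fix a smooth odd function $\kappa:\R\to[-1,1]$ that equals $1$ on $[\frac14,\infty)$. Fix a smooth function $\Theta:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. For $\theta\in\{-1,1\}^n$, define
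\begin{align*}
g^\theta(x)=A\,\Theta(Z_\theta(x)),\qquad Z_\theta(x)=\frac1n\sum_{i=1}^n\theta_i\,\kappa\Big(\frac{nx_i}{\delta}\Big),\qquad A=2^{p+1}\gamma\delta^p.
\end{align*}
Assumption {\bf(A$_1$)} holds with $K=2^{p+1}$. Direct differentiation gives
\begin{align}\label{eq:g}
|\partial_ig^\theta|\le y_0:=C\gamma\delta^{p-1},\qquad|\nabla\partial_ig^\theta|\le C\gamma\delta^{p-2}n=Cn/\Lambda.
\end{align}

The exploratory HJB equation is
\begin{align}\label{eq:hjb}
V_t+\tfrac12\sigma^2\,{\rm tr}\,V_{xx}+H(V_x)=0,\qquad V(1,\cdot)=g^\theta,\qquad H(y)=\M(f+b\cdot y).
\end{align}
The function $H$ is convex and $1$-Lipschitz. Because the maximizer in $\M$ is unique, $H$ is $C^1$, with $\nabla H(y)=\langle b,\Pi(f+b\cdot y)\rangle$.

A heat equation with a globally Lipschitz gradient term and data in $C_b^\infty$ has a classical solution with $V,V_x,V_{xx}$ bounded and continuous. This is standard: one iterates Duhamel's formula and applies the Schauder estimates \citep[Chapter IV]{LSU68}. What we need are bounds that are uniform in $n$ and $\delta$.

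\begin{lemma}\label{lem:reg}
The solution of \eqref{eq:hjb} satisfies $|\partial_iV|\le y_0$ for every $i$. Moreover, $\partial_iV$ is $Cn^{3/2}\Lambda^{-1}$-Lipschitz in the parabolic distance.
\end{lemma}

\begin{proof}
The difference between $V$ and a translate of $V$ in $x$ is a bounded solution of a linear parabolic equation with bounded drift. The maximum principle and \eqref{eq:g} give $|\partial_iV|\le y_0$.

If $\max_i|y_i|\le y_0$, the multiplier of $f+b\cdot y$ has absolute value at most $y_0$. So on $[\frac12,1]$,
\begin{align*}
\Pi(f+b\cdot y)\le E_p\big(E_p^{-1}(\delta)+2y_0/\gamma\big)\le C\delta.
\end{align*}
Each component of $\nabla H(V_x)$ is thus at most $C\delta/n$ in absolute value. Hence $|\nabla H(V_x)|\le a:=C\delta/\sqrt n$.

Let $\phi=\partial_iV$ and $m=\sup|\nabla\phi|<\infty$. Let $P_r$ be the transition semigroup of $\sigma W$. Differentiating Duhamel's formula gives, for $t<s\le1$,
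\begin{align}\label{eq:duh}
\phi(t,\cdot)=P_{s-t}\phi(s,\cdot)+\int_t^sP_{r-t}\big[\nabla H(V_x)\cdot\nabla\phi\big](r,\cdot)\,dr.
\end{align}
In every dimension, $|\nabla P_rF|\le\sup|F|/(\sigma\sqrt r)$. Take $s=\min\{1,t+\sigma^2/(16a^2)\}$. The gradient of the integral in \eqref{eq:duh} is then at most $m/2$. The gradient of the first term is at most $4ay_0/\sigma^2$ if $s<1$, and at most $\sup|\nabla\partial_ig^\theta|$ if $s=1$. Therefore
\begin{align*}
m\le\frac{8ay_0}{\sigma^2}+\frac{Cn}{\Lambda}\le\frac{Cn^{3/2}}{\Lambda}.
\end{align*}
Finally, \eqref{eq:duh} gives, for all $t<s$,
\begin{align*}
|\phi(t,x)-\phi(s,x)|\le m\big(\sigma\sqrt{n(s-t)}+a(s-t)\big)\le Cm\sqrt{s-t}.
\end{align*}
This proves the lemma.
\end{proof}

For $n\le\Lambda^{2/3}$, Lemma \ref{lem:reg} shows that $q^\theta=f+b\cdot V_x$ belongs to $\Q_{K_p}$ for a suitable $K_p$. It differs from $q_V$ by a term that does not depend on $u$. So {\bf(A$_2$)} holds, and we take $\Q=\{q^\theta:\theta\in\{-1,1\}^n\}$.

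We also have $|V|\le A+|H(0)|\le C$, $|V_x|\le C\sqrt n/\Lambda$ and $|V_{xx}|\le Cn^2/\Lambda$. This proves the last assertion of Theorem \ref{thm:lower}.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first show that the hidden reward is worth collecting. Let $\pi^\theta$ be the constant policy with density $2-\delta$ on $[0,\frac12)$, $2\delta$ on each $U_{i,\theta_i}$, and zero elsewhere. It earns the same running reward as $\pi^0$, and
\begin{align*}
\gamma\big(S(\pi^0)-S(\pi^\theta)\big)=\gamma\delta^p\,\frac{2^{p-1}-1}{2(p-1)}\le\frac A4,
\end{align*}
where the fraction is read as $\frac12\ln2$ for $p=1$.

Under $\pi^\theta$, the variable $n\theta_iX_{1,i}/\delta$ is Gaussian with mean $1/2$ and standard deviation $1/16$. By symmetry and Chebyshev's inequality, it is below $1/4$ with probability at most $1/32$. Thus $\Ex[1-Z_\theta(X_1)]\le1/16$, and $Z_\theta(X_1)\ge3/4$ with probability at least $3/4$. Writing $V^\theta$ and $J^\theta$ for the value and objective in model $\theta$, we get
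\begin{align*}
V^\theta(0,0)\ge J^\theta(\pi^\theta)\ge\M(f)+A/2.
\end{align*}
On the other hand, every policy satisfies $J^\theta(\pi)\le\M(f)+A\,\Px^\pi(Z_\theta(X_1)>1/2)$. Since $\eps\le A/4$, an $\eps$-optimal policy must satisfy
\begin{align}\label{eq:need}
\Px^\pi\big(Z_\theta(X_1)>1/2\big)\ge1/4.
\end{align}
For a given policy $\pi$, the law $\Px^\pi$ of the state is the same in all the models.

Now draw $\theta$ uniformly. For every fixed $x\in\R^n$, Hoeffding's inequality gives
\begin{align}\label{eq:hoeff}
\Px\big(Z_\theta(x)>1/2\big)\le e^{-n/8}.
\end{align}
Run the learner twice with the same randomness, once in model $\theta$ and once with $g=0$. The second run is independent of $\theta$. The two runs coincide unless one of the $N$ terminal states of the second run satisfies $Z_\theta>1/2$. By \eqref{eq:hoeff}, this has probability at most $Ne^{-n/8}$.

By \eqref{eq:hoeff} and Markov's inequality, the policy returned by the second run satisfies \eqref{eq:need} with probability at most $4e^{-n/8}$. The probability of success, averaged over $\theta$, is therefore at most $(N+4)e^{-n/8}$. This must be at least $1/2$, which proves the theorem.
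\end{proof}

\begin{remark}
The bound \eqref{eq:hoeff} holds for every state. So the lower bound remains valid for a learner that knows the dynamics and may start each episode at any time and state. It is a worst-case statement about the regularized objective, and the state dimension grows with $1/\eps$ when $p>2$. It does not conflict with good performance at $p=3$ in a low-dimensional linear-quadratic model, as reported by \cite{BHYZ24}.
\end{remark}

\section{Conclusions}\label{sec:con}

For jump-diffusions with controlled drift and intensity that satisfy {\bf(A$_1$)} and {\bf(A$_2$)}, the Tsallis-regularized problem at a fixed temperature has dimension-free polynomial sample complexity exactly when $p\le2$. In that range, one short probe per episode suffices.

We do not claim that the exponents in Theorem \ref{thm:main} are optimal. At $p=2$, the best dependence on the temperature lies between $\exp(c\gamma^{-2/3})$ and $\exp(C/\gamma)$. At $p=1$, our upper bound is doubly exponential in $1/\gamma$. The upper bound does not cover controlled volatility, jump sizes chosen directly by the action, or unbounded coefficients. In particular, it does not cover the two examples of \cite{BHYZ24}. The lower bound applies to every larger class of models, so such extensions can only keep or lower the threshold.

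\begin{thebibliography}{99}

\bibitem[Blanchet et~al.(2026)]{BHX26} Blanchet J, Hao L, Xu R (2026) Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

\bibitem[Bo et~al.(2024)]{BHYZ24} Bo L, Huang Y, Yu X, Zhang T (2024) Continuous-time q-learning in jump-diffusion models under Tsallis entropy. arXiv:2407.03888.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07} Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66:321--352.

\bibitem[Duan and Wainwright(2024)]{DW24} Duan Y, Wainwright MJ (2024) Taming ``data-hungry'' reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233.

\bibitem[Gao et~al.(2024)]{GLZ24} Gao X, Li L, Zhou XY (2024) Reinforcement learning for jump-diffusions, with financial applications. arXiv:2405.16449.

\bibitem[Huang et~al.(2024)]{HJZ24} Huang Y, Jia Y, Zhou XY (2024) Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. arXiv:2407.17226.

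\bibitem[Jacod and Shiryaev(2003)]{JS03} Jacod J, Shiryaev AN (2003) \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Jia et~al.(2025)]{JOZ25} Jia Y, Ouyang D, Zhang Y (2025) Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

\bibitem[Jia and Zhou(2023)]{JZ23} Jia Y, Zhou XY (2023) q-Learning in continuous time. \emph{Journal of Machine Learning Research} 24(161).

\bibitem[Kakade and Langford(2002)]{KL02} Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. \emph{International Conference on Machine Learning}.

\bibitem[Kerimkulov et~al.(2020)]{KSS20} Kerimkulov B, \v{S}i\v{s}ka D, Szpruch \L{} (2020) Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. \emph{SIAM Journal on Control and Optimization} 58(3):1314--1340.

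\bibitem[Labbi et~al.(2026)]{LTMM26} Labbi S, Tiapkin D, Mangold P, Moulines E (2026) Beyond softmax and entropy: convergence rates of policy gradients with f-SoftArgmax parameterization \& coupled regularization. arXiv:2601.12604.

\bibitem[Ladyzhenskaya et~al.(1968)]{LSU68} Ladyzhenskaya OA, Solonnikov VA, Ural'tseva NN (1968) \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Lee et~al.(2018)]{LCO18} Lee K, Choi S, Oh S (2018) Sparse Markov decision processes with causal sparse Tsallis entropy regularization for reinforcement learning. \emph{IEEE Robotics and Automation Letters} 3(3):1466--1473.

\bibitem[Ma et~al.(2026)]{MWZZ26} Ma J, Wang G, Zhang J, Zhou XY (2026) Learning to solve stochastic controls with unknown drifts and running rewards: theory, algorithms and convergence. arXiv:2609.14972.

\bibitem[Mou(2026)]{Mou26} Mou W (2026) Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.

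\bibitem[Nemirovsky and Yudin(1983)]{NY83} Nemirovsky AS, Yudin DB (1983) \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Roger et~al.(2026)]{RBQR26} Roger J, Bodmer S, Qian J, Riviere B (2026) Mixing regularization for average-reward Q-learning and Q-planning. arXiv:2610.14988.

\bibitem[Tang and Zhou(2024)]{TZ24} Tang W, Zhou XY (2024) Regret of exploratory policy improvement and q-learning. arXiv:2411.01302.

\bibitem[Wang et~al.(2020)]{WZZ20} Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: a stochastic control approach. \emph{Journal of Machine Learning Research} 21(198).

\bibitem[Weisz et~al.(2021)]{WAS21} Weisz G, Amortila P, Szepesv\'ari C (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{Algorithmic Learning Theory}.

\bibitem[Zhang et~al.(2026)]{ZLXZ26} Zhang M, Li X, Xiong J, Zhang X (2026) Continuous-time q-learning for Markov regime switching system under Tsallis entropy. arXiv:2601.19299.

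\end{thebibliography}
\end{document}
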